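# A Short Proof of the Accuracy Estimate for Tikhonov's Method with the Balancing Principle in Severely Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodky and Myleiko proved that the standard Tikhonov method with the balancing principle has the accuracy $O((\ln_K\frac1{h+\delta})^{-p})$. Here $h$ and $\delta$ bound the errors in the operator and in the right-hand side, and $\ln_K$ is the $K$-times iterated logarithm. The solution satisfies the corresponding source condition with known radius $\rho$ and unknown $p>0$, and the grid of parameters has to start low enough. We give a short self-contained proof of this theorem under the same assumptions, by cutting the spectral expansion of the solution once, at the noise level. For sufficiently small $h+\delta$ the constant in the estimate can be taken equal to $3\rho$.

**Keywords:** severely ill-posed problems, Tikhonov regularization, balancing principle, perturbed operator.

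**AMS Subject Classification:** 47A52; 65R30.

## 1 Statement of Problem

Let $X$ and $Y$ be Hilbert spaces, and let $A:X\to Y$ be a compact injective linear operator with non-closed range. We want to recover the solution $x_0$ of
$$Ax=y \tag{1.1}$$
from an element $y_\delta$ and a compact linear operator $A_h$ such that
$$\|y-y_\delta\|\le\delta,\qquad \|A-A_h\|\le h,\qquad h,\delta>0.$$
Throughout, $\eta:=h+\delta$.

Put $m_1=e^{-1}$ and $m_k=e^{-1/m_{k-1}}$, so that $\ln_K(1/m_K)=1$. For $p>0$ and $K=1,2,\dots$ define
$$\varphi(t)=\Big(\ln_K\frac1t\Big)^{-p},\qquad 0<t\le m_K,$$
and set $\varphi(t)=1$ for $t>m_K$. As in [15], we assume that $\|A\|^2\le m_K$ and that $x_0$ lies in
$$M^K_{p,\rho}(A)=\{\varphi(A^*A)v:\ \|v\|\le\rho\}, \tag{1.2}$$
where $\rho>0$ and $K$ are known and $p$ is not. The proof of the main theorem uses only the following properties of $\varphi$:
$$\varphi\text{ is non-decreasing},\qquad 0<\varphi\le1,\qquad t^s=o(\varphi(t))\text{ as }t\to0\text{ for every }s>0. \tag{1.3}$$
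The last one holds because $\varphi(t)\ge(\ln\frac1t)^{-p}$ on $(0,m_K]$. The second one gives $\|x_0\|\le\rho$.

Regularization under logarithmic smoothness was studied by Mair [7] and Hohage [4]. Tikhonov's method with the discrepancy principle was analysed in [12] for $K=1$ and in [14] for all $K$, given a positive lower bound for $p$. The balancing principle goes back to Lepskii [6] and was developed for ill-posed problems in [8, 9, 11]. It was applied to (1.1) in [13] for $K=1$, $p\le1$ and an exact operator. Solodky and Myleiko [15, Theorem 3] then obtained the accuracy $O(\varphi(\eta))$ for all $p$ and $K$ and a perturbed operator.

Their proof has four steps:

1. bound the bias through the inequality $\frac{\alpha}{\alpha+\lambda}\varphi(\lambda)\le C\varphi(\alpha)$;
2. compare the Tikhonov approximations for the exact and the perturbed operator;
3. compare the selected parameter with the point $\hat\alpha$ at which the bias and noise bounds coincide;
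4. estimate $\varphi(\hat\alpha)$ by $\varphi(\eta)$.

General theory shortens this scheme. Step 1 follows from the results on qualification in [9], and steps 3 and 4 can be replaced by a quasi-optimality theorem together with an a priori choice of the parameter, see [3, Proposition 1, Theorem 2 and Remark 3].

In the present paper we do without the qualification inequality, the comparison of two Tikhonov approximations and the point $\hat\alpha$. One identity shows that, for all $\alpha\le\eta^{3/2}$, the error is at most the noise bound plus a number that does not depend on $\alpha$. The balancing principle at worst doubles this number and adds $O(\eta^{1/4})$. The function $\varphi$ enters only at the end, already evaluated at $\eta$.

## 2 The Finite-Dimensional Tikhonov Method

We use the method of [15] unchanged. Let $B=A_{h,n}$ be an operator of rank $n$ with
$$\|A_h-B\|\le\varepsilon,\qquad \varepsilon=\begin{cases}\delta/\rho,& h\le\delta,\\ h,& h>\delta.\end{cases}$$
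The approximate solution, denoted by $x^{h,\delta}_{\alpha,n}$ in [15], is
$$x_\alpha=(\alpha I+B^*B)^{-1}B^*y_\delta,\qquad \alpha>0. \tag{2.1}$$
The influence of the noise is measured by the decreasing function
$$\Psi(\alpha)=\frac d{\sqrt\alpha},\qquad d:=\rho(h+\varepsilon)+\frac\delta2\le2(\rho+1)\eta. \tag{2.2}$$
Since $\|A-B\|\le h+\varepsilon$ and $\|x_0\|\le\rho$, we have
$$\rho\|A-B\|\le d,\qquad \|Bx_0-y_\delta\|\le\rho(h+\varepsilon)+\delta\le2d. \tag{2.3}$$

## 3 Auxiliary Statements

By (2.1), for any $z\in X$ and $w\in Y$,
$$(\alpha I+B^*B)(z-x_\alpha)=\alpha(z-B^*w)+B^*(Bz-y_\delta+\alpha w).$$
The operator $R=(\alpha I+B^*B)^{-1}$ satisfies $\|R\|\le1/\alpha$ and
$$\|RB^*\|^2=\|RB^*BR\|\le\sup_{\lambda\ge0}\frac{\lambda}{(\alpha+\lambda)^2}=\frac1{4\alpha}.$$
Therefore
$$\|z-x_\alpha\|\le\|z-B^*w\|+\frac{\|Bz-y_\delta+\alpha w\|}{2\sqrt\alpha}. \tag{3.1}$$

Let $\{e_l\}$ be an orthonormal basis of $X$ with $A^*Ae_l=\sigma_l^2e_l$. Denote by $P_\eta$ the orthogonal projection onto the closed span of those $e_l$ for which $\sigma_l^2\le\eta$.

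**Lemma 1.** *Let $\|x_0\|\le\rho$ and $\eta\le1$. Then, for all $0<\alpha\le\eta^{3/2}$,*
$$\|x_0-x_\alpha\|\le E+\Psi(\alpha),\qquad\text{where } E=\|P_\eta x_0\|+3(\rho+1)\eta^{1/4}.$$

*Proof.* Put $w=\sum_{\sigma_l^2>\eta}\sigma_l^{-2}(x_0,e_l)Ae_l$. The vectors $Ae_l/\sigma_l$ are orthonormal, so $\|w\|\le\rho/\sqrt\eta$. Moreover, $A^*w=x_0-P_\eta x_0$, that is,
$$x_0-B^*w=P_\eta x_0+(A-B)^*w.$$
Now (3.1) with $z=x_0$ and (2.3) give
$$\|x_0-x_\alpha\|\le\|P_\eta x_0\|+\frac d{\sqrt\eta}+\frac\rho2\sqrt{\frac\alpha\eta}+\Psi(\alpha).$$
The second term on the right is at most $2(\rho+1)\eta^{1/4}$ by (2.2), and the third is at most $\rho\eta^{1/4}/2$. □

*Remark 1.* Writing $x_0$ as $A^*w$ plus a small remainder is the idea of approximate source conditions [2], which Hein [1] applied to discretized problems with an a posteriori parameter choice. The description of smoothness by the spectral tail is due to Neubauer [10], and the same spectral cut appears in [5, proof of Theorem 3.1]. It is also known that a power of the noise level is an adequate a priori parameter under logarithmic smoothness, see, e.g., [3, Example 2]. What shortens the argument here is that the cut depends neither on $\alpha$ nor on $\varphi$, and that (3.1) absorbs the error in the operator.

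## 4 The Balancing Principle

Fix $q>1$ and put
$$\alpha_i=q^{2i}n\eta^2,\qquad \triangle_N=\{\alpha_1,\dots,\alpha_N\},$$
where $N\ge1$ is such that $\alpha_{N+1}>m_K$. Call $\alpha_i\in\triangle_N$ *accepted* if
$$\|x_{\alpha_i}-x_{\alpha_j}\|\le4\Psi(\alpha_j),\qquad j=1,\dots,i. \tag{4.1}$$
The point $\alpha_1$ is always accepted. The balancing principle selects the largest accepted point, which we denote by $\alpha_+$.

Since $\alpha_1$ grows with the rank $n$, a condition on the start of the grid is needed (see Remark 3). To state the one used in [15], put
$$\Phi(\alpha)=\rho C_1\varphi(\alpha),\qquad C_1=\max_{s\ge0}e^{-s}(1+s)^p\ge1.$$
Thus $C_1=1$ for $p\le1$ and $C_1=e(p/e)^p$ for $p>1$. It is a standing assumption in [15, Section 4] that the set $\{\alpha\in\triangle_N:\Phi(\alpha)\le\Psi(\alpha)\}$ is neither empty nor equal to $\triangle_N$. We need only its non-emptiness, which by monotonicity means
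$$\Phi(\alpha_1)\le\Psi(\alpha_1). \tag{4.2}$$

The next lemma is a variant of Lepskii's comparison argument [6, 8] in which the reference point $\beta$ need not balance the two terms of the error.

**Lemma 2.** *Let $\alpha_1\le\beta<\alpha_{N+1}$ and $E\ge0$. If $\|x_0-x_\alpha\|\le E+\Psi(\alpha)$ for all $0<\alpha\le\beta$, then*
$$\|x_0-x_{\alpha_+}\|\le E+\max\{E,\ 5q\Psi(\beta)\}.$$

*Proof.* Let $\alpha_+=\alpha_i$, and choose $k\in\{1,\dots,N\}$ with $\alpha_k\le\beta<\alpha_{k+1}$. Then $\Psi(\alpha_k)=q\Psi(\alpha_{k+1})\le q\Psi(\beta)$.

a) If $i\ge k$, then (4.1) with $j=k$ gives
$$\|x_0-x_{\alpha_i}\|\le\|x_0-x_{\alpha_k}\|+4\Psi(\alpha_k)\le E+5q\Psi(\beta).$$

b) If $i<k$, then $\alpha_{i+1}$ belongs to $\triangle_N$, does not exceed $\beta$ and is not accepted. Hence, for some $j\le i$,
$$4\Psi(\alpha_j)<\|x_{\alpha_{i+1}}-x_{\alpha_j}\|\le\|x_0-x_{\alpha_{i+1}}\|+\|x_0-x_{\alpha_j}\|\le2E+2\Psi(\alpha_j).$$
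So $\Psi(\alpha_i)\le\Psi(\alpha_j)<E$, and $\|x_0-x_{\alpha_i}\|\le E+\Psi(\alpha_i)\le2E$. □

## 5 The Main Results

In both theorems $p>0$ and $K=1,2,\dots$ are arbitrary, $\|A\|^2\le m_K$, and $\alpha_+$ is chosen as in Section 4.

**Theorem 1.** *Let $\eta\le m_K$ and $\alpha_1\le\eta^{3/2}$, the latter meaning $n\le q^{-2}\eta^{-1/2}$. Then, for every $x_0\in M^K_{p,\rho}(A)$,*
$$\|x_0-x_{\alpha_+}\|\le2\rho\varphi(\eta)+16q(\rho+1)\eta^{1/4}. \tag{5.1}$$

*Proof.* By Lemma 1, we may apply Lemma 2 with $\beta=\eta^{3/2}\le m_K<\alpha_{N+1}$. By (2.2), $\Psi(\beta)\le2(\rho+1)\eta^{1/4}$. Hence
$$\|x_0-x_{\alpha_+}\|\le2E+5q\Psi(\beta)\le2\|P_\eta x_0\|+(6+10q)(\rho+1)\eta^{1/4}.$$
Finally, $\|P_\eta x_0\|=\|P_\eta\varphi(A^*A)v\|\le\rho\varphi(\eta)$, because $\varphi$ is non-decreasing. □

The main theorem of [15] (Theorem 3 there) now follows, with the constant $\tilde C_p=3\rho$.

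**Theorem 2.** *There is $\eta_0>0$, depending only on $q$, $\rho$, $p$ and $K$, such that if $h+\delta\le\eta_0$ and (4.2) holds, then, for every $x_0\in M^K_{p,\rho}(A)$,*
$$\|x_0-x_{\alpha_+}\|\le3\rho\Big(\underbrace{\ln\ldots\ln}_{K\text{-times}}\frac1{h+\delta}\Big)^{-p}.$$

*Proof.* By (1.3) with $t=\eta^{3/2}$ and $s=1/6$, there is $\eta_0\in(0,m_K]$ such that
$$16q(\rho+1)\eta^{1/4}\le\rho\varphi(\eta^{3/2})\le\rho\varphi(\eta),\qquad 0<\eta\le\eta_0. \tag{5.2}$$
For such $\eta$ and every $\alpha\ge\eta^{3/2}$ we have
$$\Psi(\alpha)\le2(\rho+1)\eta^{1/4}<\rho\varphi(\eta^{3/2})\le\Phi(\alpha).$$
So (4.2) forces $\alpha_1<\eta^{3/2}$, and Theorem 1 applies. By (5.2), the right-hand side of (5.1) is at most $3\rho\varphi(\eta)$. □

The proof is complete. The remaining remarks compare the result with [15].

*Remark 2.* The leading coefficient $2\rho$ in (5.1) does not depend on $q$, $p$ or $K$. Theorem 1 also admits much larger ranks than (4.2). Indeed, (4.2) implies $\rho\varphi(\eta^2)\le\Psi(\alpha_1)\le2(\rho+1)/\sqrt n$, that is, $n=O((\ln_K\eta^{-2})^{2p})$. Theorem 1 allows any $n\le q^{-2}\eta^{-1/2}$.

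*Remark 3.* Some restriction on $n$ is unavoidable with this grid. Suppose that $\eta\to0$ while $n\eta^2$, and hence $\alpha_+$, stays bounded away from zero. If $x_{\alpha_+}\to x_0$, then $\alpha_+x_{\alpha_+}=B^*(y_\delta-Bx_{\alpha_+})\to0$, so $x_0=0$.

*Remark 4.* The proof in [15] passes through an intermediate estimate, Theorem 2 there. If $\Phi(\hat\alpha)=\Psi(\hat\alpha)$ and $\alpha_1\le\hat\alpha<\alpha_N$, which is the standing assumption of that paper, then $\|x_0-x_{\alpha_+}\|\le6q\Phi(\hat\alpha)$. We did not need this estimate, but it too can be recovered from (3.1) and Lemma 2, along the lines of [4, 15].

Let $\alpha<\lambda\le m_K$ and $s=\ln(\lambda/\alpha)$. Since $\ln$ is 1-Lipschitz on $[1,\infty)$ and $\ln_k\frac1\lambda\ge1$ for $1\le k\le K$, we have $\ln_K\frac1\alpha\le\ln_K\frac1\lambda+s\le(1+s)\ln_K\frac1\lambda$. Hence
$$\frac{\alpha}{\alpha+\lambda}\varphi(\lambda)\le e^{-s}(1+s)^p\varphi(\alpha)\le C_1\varphi(\alpha).$$
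For $\lambda\le\alpha$ the left-hand side is at most $C_1\varphi(\alpha)$ by monotonicity.

Take $w=A(\alpha I+A^*A)^{-1}x_0$ and $z=A^*w$. Then $x_0-z=\alpha(\alpha I+A^*A)^{-1}x_0$, so
$$\|x_0-z\|\le\Phi(\alpha),\qquad \alpha w=y-Az,\qquad \|z\|\le\rho,\qquad \|w\|\le\frac{\rho}{2\sqrt\alpha}.$$
By (3.1),
$$\|z-x_\alpha\|\le\|(A-B)^*w\|+\frac{\|(B-A)z+y-y_\delta\|}{2\sqrt\alpha}\le\Psi(\alpha).$$
Thus Lemma 2 applies with $\beta=\hat\alpha$ and $E=\Phi(\hat\alpha)$. It gives $\|x_0-x_{\alpha_+}\|\le(1+5q)\Phi(\hat\alpha)\le6q\Phi(\hat\alpha)$.

## References

[1] T. Hein. A unified approach for regularizing discretized linear ill-posed problems. *Math. Model. Anal.*, **14**(4):451–466, 2009.

[2] B. Hofmann. Approximate source conditions in Tikhonov–Phillips regularization and consequences for inverse problems with multiplication operators. *Math. Methods Appl. Sci.*, **29**(3):351–371, 2006.

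[3] B. Hofmann, C. Hofmann, P. Mathé and R. Plato. Nonlinear Tikhonov regularization in Hilbert scales with oversmoothing penalty: inspecting balancing principles. arXiv:2012.11216, 2020.

[4] T. Hohage. Regularization of exponentially ill-posed problems. *Numer. Funct. Anal. Optim.*, **21**(3–4):439–464, 2000.

[5] T. Hohage and F. Weidling. Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. *SIAM J. Numer. Anal.*, **55**(2):598–620, 2017. arXiv:1603.05133.

[6] O.V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**(3):454–466, 1990.

[7] B.A. Mair. Tikhonov regularization for finitely and infinitely smoothing operators. *SIAM J. Math. Anal.*, **25**(1):135–147, 1994.

[8] P. Mathé. The Lepskii principle revisited. *Inverse Problems*, **22**(3):L11–L15, 2006.

[9] P. Mathé and S.V. Pereverzev. Geometry of linear ill-posed problems in variable Hilbert scales. *Inverse Problems*, **19**(3):789–803, 2003.

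[10] A. Neubauer. On converse and saturation results for Tikhonov regularization of linear ill-posed problems. *SIAM J. Numer. Anal.*, **34**(2):517–527, 1997.

[11] S. Pereverzev and E. Schock. On the adaptive selection of the parameter in regularization of ill-posed problems. *SIAM J. Numer. Anal.*, **43**(5):2060–2076, 2005.

[12] E. Schock and S.V. Pereverzev. Morozov's discrepancy principle for Tikhonov regularization of severely ill-posed problems in finite-dimensional subspaces. *Numer. Funct. Anal. Optim.*, **21**(7–8):901–916, 2000.

[13] S.G. Solodky and A.V. Grushevaya. On the a posteriori choice of regularization parameter in the solution of severely ill-posed problems. *J. Math. Sci. (N.Y.)*, **181**(1):98–105, 2012.

[14] S.G. Solodky and A.V. Mosentsova. Unsaturable methods for solving severely ill-posed problems. *Int. J. Comput. Sci. Math.*, **2**(3):229–242, 2009.

[15] S.G. Solodky and G.L. Myleiko. About regularization of severely ill-posed problems by standard Tikhonov's method with the balancing principle. *Math. Model. Anal.*, **19**(2):199–215, 2014.
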